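\documentclass[11pt]{article}
\usepackage[textwidth=6.5in,textheight=9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\pd}{\pi_{\mathrm{data}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dd}{\,\mathrm d}

\title{A Short Proof of the Wasserstein Bound for\\
$\alpha$-Stable Score-Based Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score-based generative models can be driven by $\alpha$-stable noise in place of Brownian motion. Hammani and Boyer proved a non-asymptotic $p$-Wasserstein bound for the exponential-integrator sampler of such a model, for compactly supported and for power-law targets. We give a short, elementary proof. Each step of the sampler is exactly an Euler step for the probability-flow ODE followed by a forward noising step. Noising is a contraction and maps forward marginals to forward marginals, so the bound reduces to Taylor's formula and one scalar recursion. No reverse SDE, nonlocal Fokker--Planck equation or dissipativity estimate enters the proof. The conclusion is also stronger: the discretization error is of order $h$ instead of $h^{1/\alpha}$, no term grows with the horizon, and temporal regularity of the score need not be assumed.

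\medskip\noindent\textbf{Keywords}\enspace
Score-based generative models $\cdot$ Stable noise $\cdot$ Probability flow $\cdot$ Splitting $\cdot$ Wasserstein distance
\end{abstract}

\section{INTRODUCTION}

A score-based generative model corrupts data with noise and then samples by undoing the corruption \citep{Song2021}. To handle heavy tails, \citet{Yoon2023} took the noise to be isotropic $\alpha$-stable, and derived a fractional score and a probability-flow ODE for it. \citet{Popov2025} then found a family of backward SDEs with additive stable noise that have the correct marginals.

\citet{HB2026} proved that a discretization of these SDEs converges. Their main result, Theorem~4, bounds its $W_p$ error for compactly supported targets, and their Theorem~7 extends the bound to power-law targets. Their proof, the only one we know of, adapts the Brownian analysis of \citet{Strasman2024}. It couples the sampler with two continuous-time jump processes, identifies the marginals of one of them through the superposition principle of \citet{RXZ2020}, and treats a contractive and a non-contractive phase separately.

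The Brownian literature offers another route. Alternating probability-flow steps with forward noising is a known way to build samplers \citep{Karras2022}. \citet{JainZhang2025} and \citet{JZL2025} use this decomposition to prove Kullback--Leibler bounds; Lemma~1 of the latter is the closest antecedent of our argument. Propagating Wasserstein errors through one-step Lipschitz constants is also standard \citep{BeylerBach2025}, and \citet{Koike2026}, among others, obtains first-order Brownian bounds from a time-integrable Lipschitz constant. We claim none of these devices. Our observation is that the stable sampler has this split form exactly, and that using it removes all analysis of jump processes from the problem.

\paragraph{Contributions.}
\begin{itemize}
\item We prove Theorems~4 and~7 of \citet{HB2026}, for any noise schedule, by one recursion. The only estimates we import are the classical bounds \eqref{eq:kernel} on the stable density.
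\item The same proof gives a first-order bound that is uniform in the horizon, and shows that their temporal regularity assumption holds automatically.
\item Apart from its $p$-th moment, the target enters only through a bound on $\E[\|X_0\|\mid X_t=x]$. This bound is trivial under compact support. For power laws it follows from the invariance of the stable law.
\end{itemize}
The appendices contain the proofs not given in the text.

\section{$\alpha$-STABLE DYNAMICS}\label{sec:setup}

\subsection{Forward and Backward Dynamics}

Fix $\alpha\in(1,2)$, $p\in[1,\alpha)$ and $\eta>0$. Let $Z$ be a random vector in $\R^d$ with $\E e^{i\xi\cdot Z}=e^{-\|\xi\|^\alpha}$. Write $\pi_\infty$ for its law and $\varphi$ for its smooth, positive density. There are constants $C,\Lambda$, depending only on $(\alpha,d)$, such that
\begin{equation}\label{eq:kernel}
C^{-1}\le(1+\|u\|)^{d+\alpha}\varphi(u)\le C,
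\qquad
\|\nabla\log\varphi(u)\|\le\frac{\Lambda}{1+\|u\|},
\qquad u\in\R^d.
\end{equation}
The first estimate goes back to \citet{BG1960}, and gives $\|Z\|_{L^p}<\infty$. The second follows from the first: $\varphi$ is a scale mixture of Gaussians, and differentiating the mixture shows that $\nabla\varphi(u)$ is $-2\pi u$ times the stable density of dimension $d+2$ at $(u,0,0)$ \citep[see][]{BJ2007}.

\paragraph{Forward dynamics.}
Put $a(t)=e^{-t/\alpha}$ and $\gamma(t)=(1-e^{-t})^{1/\alpha}$, so that
\begin{equation}\label{eq:ag}
a^\alpha+\gamma^\alpha=1,\qquad a'=-\frac a\alpha,\qquad
\frac{\gamma'}{\gamma}=\frac{a^\alpha}{\alpha\gamma^\alpha}.
\end{equation}
For a law $\mu$, let $\mu P_t$ be the law of $a(t)X+\gamma(t)Z$, where $X\sim\mu$ is independent of $Z$. Then
\begin{equation}\label{eq:semigroup}
P_sP_t=P_{s+t},\qquad \pi_\infty P_t=\pi_\infty,\qquad
W_p(\mu P_t,\mu'P_t)\le e^{-t/\alpha}\,W_p(\mu,\mu').
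\end{equation}
The identities are read off the characteristic functions. For the inequality, use the same $Z$ for both laws.

Let $X_0\sim\pd$ be independent of $Z$, and set $X_t=a(t)X_0+\gamma(t)Z$, with a single $Z$ for all $t$. For $t>0$, its law $\pi_t=\pd P_t$ has the density
\[
\pi_t(x)=\int q_t(x\mid y)\,\pd(\mathrm dy),
\qquad
q_t(x\mid y)=\gamma(t)^{-d}\varphi\Bigl(\frac{x-a(t)y}{\gamma(t)}\Bigr).
\]
Conditioning on $X_t=x$ always refers to the posterior law $q_t(x\mid y)\pd(\mathrm dy)/\pi_t(x)$. With $\widehat f(\xi)=\int e^{i\xi\cdot x}f(x)\dd x$, the \emph{fractional score} $S_t$ and its \emph{residual} $r_t$ are defined by
\[
\widehat{\pi_tS_t}(\xi)=-i\xi\|\xi\|^{\alpha-2}\,\E e^{i\xi\cdot X_t},
\qquad
r_t(x)=S_t(x)+\frac x\alpha .
\]

A noise schedule is a positive, locally integrable function $\beta$ on $[0,\infty)$. It only changes the clock: at time $s$, the forward process of \citet{Yoon2023} has law $\pi_{B_s}$, where $B_s=\int_0^s\beta$. We index marginals and scores by this clock throughout.

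\paragraph{Backward dynamics.}
Fix $0<\varepsilon<T$, a step $h=(T-\varepsilon)/N$, and set
\[
t_k=B_{T-kh},\qquad \Delta_k=t_k-t_{k+1},\qquad \Delta=\max_{0\le k<N}\Delta_k .
\]
Thus $B_T=t_0>\dots>t_N=B_\varepsilon$. In the clock $B$, the backward SDE of \citet{Popov2025} has drift $-\frac\eta\alpha x+(1+\eta)r_t(x)$ and stable noise with coefficient $\eta^{1/\alpha}$. The exponential integrator of \citet[Eq.~(B.1)]{HB2026} freezes a learned residual over each step and solves the remaining linear equation exactly. With its integrals evaluated, it reads
\begin{equation}\label{eq:ei}
\bar X_{k+1}=e^{-\eta\Delta_k/\alpha}\bar X_k
+\frac{\alpha(1+\eta)}{\eta}\bigl(1-e^{-\eta\Delta_k/\alpha}\bigr)\hat r_k
+\bigl(1-e^{-\eta\Delta_k}\bigr)^{1/\alpha}Z_k .
\end{equation}
Here $\hat r_k=s_\theta(kh,\bar X_k)+\bar X_k/\alpha$, the map $s_\theta$ is the learned score, and $\bar X_0,Z_0,Z_1,\dots$ are independent with law $\pi_\infty$. We write $\hat\pi_k$ for the law of $\bar X_k$. The backward SDE only motivates \eqref{eq:ei} and is not used again.

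\subsection{Fractional Tweedie Formula}

The residual can be expressed through the denoiser $m_t(x)=\E[X_0\mid X_t=x]$.

\begin{proposition}[Fractional Tweedie formula, \citealp{Yoon2023}]\label{prop:tweedie}
For $t>0$ and $x\in\R^d$,
\begin{equation}\label{eq:tweedie}
r_t(x)=\frac{a(t)\,m_t(x)-a(t)^\alpha x}{\alpha\gamma(t)^\alpha}.
\end{equation}
\end{proposition}

Both coefficients in \eqref{eq:tweedie} decay exponentially. A uniform bound on $\nabla m_t$ therefore makes the Lipschitz constant of $r_t$ integrable at infinity. This takes the place of dissipativity.

\subsection{Splitting}

The sampler and the exact marginals can be made to end each step with the same noising kernel.

\begin{lemma}[Splitting]\label{lem:split}
Let $\delta_k=(1+\eta)\Delta_k$ and $\lambda_k=\frac{\alpha(1+\eta)}{\eta}(e^{\eta\Delta_k/\alpha}-1)$. If $\delta_k\le\min\{1,t_k\}$, then
\[
\hat\pi_{k+1}=\mathrm{Law}(\bar X_k+\lambda_k\hat r_k)\,P_{\eta\Delta_k},
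\qquad
\pi_{t_{k+1}}=\pi_{t_k-\delta_k}P_{\eta\Delta_k},
\qquad
\delta_k\le\lambda_k\le\delta_k+\delta_k^2 .
\]
\end{lemma}

\begin{proof}
Factor $e^{-\eta\Delta_k/\alpha}$ out of the first two terms of \eqref{eq:ei} to get the first identity. The second holds because $t_k-\delta_k+\eta\Delta_k=t_{k+1}$. Finally, $\lambda_k=\delta_k(e^v-1)/v$ with $v=\eta\Delta_k/\alpha\le\delta_k\le1$, and $v\le e^v-1\le v+v^2$.
\end{proof}

It remains to compare one deterministic Euler step with the passage from $\pi_{t_k}$ to $\pi_{t_k-\delta_k}$.

\section{COMPACTLY SUPPORTED TARGETS}\label{sec:compact}

\subsection{Non-asymptotic $W_p$ bound}

\paragraph{Standing assumptions.}
The first assumption is that of \citet{HB2026}. The second isolates what we use about the target. Put $t_*=B_\varepsilon/2$.

\begin{assumption}[Score error]\label{ass:score}
For $0\le k<N$, $\|s_\theta(kh,\bar X_k)-S_{t_k}(\bar X_k)\|_{L^p}\le\err$.
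\end{assumption}

\begin{assumption}[Moments]\label{ass:moment}
There is $M<\infty$ such that $\|X_0\|_{L^p}\le M$ and
$\E[\|X_0\|\mid X_t=x]\le M$ for all $t\ge t_*$ and $x\in\R^d$.
\end{assumption}

A target supported in $\bar B(0,R)$ satisfies Assumption~\ref{ass:moment} with $M=R$. Set $\kappa=\|X_0\|_{L^p}+\|Z\|_{L^p}$.

\begin{theorem}[General schedule]\label{thm:main}
Let Assumptions~\ref{ass:score} and~\ref{ass:moment} hold, and suppose $(1+\eta)\Delta\le\min\{1,t_*\}$. Then
\begin{equation}\label{eq:main}
W_p(\pd,\hat\pi_N)\le
\kappa B_\varepsilon^{1/\alpha}
+Ke^{-\frac{1+\eta}{\alpha}(B_T-B_\varepsilon)}
+K\min\{1,B_T-B_\varepsilon\}\,(\err+\Delta),
\end{equation}
where $K$ depends only on $(\alpha,\eta,d,p,t_*,M)$.
\end{theorem}

The three terms account for early stopping, for initialization, and for the score and discretization errors. The main theorem of Hammani and Boyer follows at once.

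\begin{corollary}[Constant schedule; Theorem~4 of \citealp{HB2026}]\label{cor:HB}
Let $\pd$ be supported in $\bar B(0,R)$, let $\beta\equiv\beta_0$, and let Assumption~\ref{ass:score} hold. For all $0<\varepsilon<T$ and $h\le\min\{1/\beta_0,\varepsilon/2\}/(1+\eta)$,
\begin{align*}
W_p(\pd,\hat\pi_N)\le{}&
\mathsf c_0\varepsilon^{1/\alpha}+\mathsf c_1e^{-\rho_\star(T-\varepsilon)}
+\mathsf c_2(T-\varepsilon)\,\err\\
&+\mathsf c_3\frac h\varepsilon
+\mathsf c_4\bigl(1+T+\log(1+\tfrac1\varepsilon)\bigr)h^{1/\alpha},
\end{align*}
where $\rho_\star=\beta_0(1+\eta)/\alpha$ and the constants depend only on $(\alpha,\eta,d,p,\beta_0,R,\varepsilon)$. Moreover, $\mathsf c_0$ does not depend on $\varepsilon$, and one may take $\mathsf c_4=0$.
\end{corollary}

\begin{proof}
In \eqref{eq:main} we have $B_s=\beta_0s$ and $\Delta=\beta_0h$. Take $\mathsf c_0=(R+\|Z\|_{L^p})\beta_0^{1/\alpha}$, $\mathsf c_1=K$, $\mathsf c_2=K\beta_0$ and $\mathsf c_3=K\beta_0\varepsilon$.
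\end{proof}

\subsection{Denoiser regularity}

Differentiating Bayes' formula once controls the denoiser in both space and time. Through \eqref{eq:tweedie}, this gives all the regularity that Theorem~\ref{thm:main} needs.

\begin{proposition}[Regularity]\label{prop:reg}
Under Assumption~\ref{ass:moment}, $\pi_t(x)$ and $r_t(x)$ are $C^1$ on $(0,\infty)\times\R^d$. For $t\ge t_*$ and $x\in\R^d$,
\begin{equation}\label{eq:reg}
\|\nabla r_t(x)\|_{\mathrm{op}}\le Ke^{-t/\alpha},
\qquad
\|r_t(x)\|+\|\partial_tr_t(x)\|\le K(1+\|x\|),
\end{equation}
where $K$ depends only on $(\alpha,d,t_*,M)$.
\end{proposition}

Since $\partial_tS_t=\partial_tr_t$, the second estimate implies the temporal regularity that \citet{HB2026} take as their Assumption~3.

\section{HEAVY-TAILED TARGETS}\label{sec:heavy}

For unbounded targets we only have to check Assumption~\ref{ass:moment}. An upper bound on the tail is enough.

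\begin{assumption}[Tail envelope]\label{ass:tail}
For some $R,A\ge0$, the restriction of $\pd$ to $\{\|y\|>R\}$ has a density bounded by $A(1+\|y\|)^{-(d+\alpha+1)}$.
\end{assumption}

\begin{proposition}[Posterior moment]\label{prop:tail}
Assumption~\ref{ass:tail} implies Assumption~\ref{ass:moment}, with $M$ depending only on $(\alpha,d,p,t_*,R,A)$.
\end{proposition}

Inserting this value of $M$ into Theorem~\ref{thm:main} gives the following.

\begin{theorem}[Heavy-tailed targets]\label{thm:tail}
Theorem~\ref{thm:main} and Corollary~\ref{cor:HB} hold for every target satisfying Assumption~\ref{ass:tail}, with constants that depend on the target only through $(R,A)$.
\end{theorem}

This contains Theorem~7 of \citet{HB2026}. Their targets have a density asymptotic to $c\|y\|^{-(d+\nu)}$ with $\nu\ge1+\alpha$, so they satisfy Assumption~\ref{ass:tail}, including at $\nu=1+\alpha$. We do not use boundedness, positivity or continuity of the density, nor a lower bound on its tail.

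\section{COMPARISON WITH THE ORIGINAL PROOF}

\paragraph{What is shared.}
Like \citet{HB2026}, we use the Tweedie formula, the covariance formula for $\nabla m_t$, forward contraction, and the natural coupling for early stopping. They also use a posterior moment bound in the heavy-tailed case. They credit the subtraction of the stationary score, which defines $r_t$, to \citet{CDG2025}.

\paragraph{What is removed.}
Four parts of their argument are no longer needed.
\begin{itemize}
\item \emph{Well-posedness of the backward SDE and uniqueness for its nonlocal Fokker--Planck equation} (their Appendix~A.3). We use a change of variables along an ODE.
\item \emph{Dissipativity and the two time phases} (Appendices~A.4, A.5 and~B.4). Their two-sided Lipschitz bound for the residual does not decay in time, so contraction must be recovered from one-sided estimates. Keeping the cancellation in \eqref{eq:tweedie} avoids this.
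\item \emph{The two auxiliary processes}, with their separate mixing, moment and increment estimates and the sums that follow (Appendices~B.3--B.6). We compare the sampler directly with $\pi_t$, whose moments are known.
\item \emph{Decay of the Lipschitz constant of the denoiser} (Propositions~5 and~6(iii)), which uses second derivatives of $\varphi$. Boundedness suffices.
\end{itemize}

\paragraph{Discretization and early stopping.}
Their term $h^{1/\alpha}$ measures the displacement of a jump process within one step. In Lemma~\ref{lem:split} the noise acts after the drift and creates no error, which is why we obtain order $h$. In both proofs the constants blow up as $\varepsilon\downarrow0$, and we have not tried to optimize this dependence.

\section*{CONCLUSION}

The Wasserstein bound for the $\alpha$-stable sampler follows from the contraction of the forward semigroup and the local error of Euler's method. We have not revisited the Brownian mixing and tail-separation results of \citet{HB2026}, which are separate from this bound. As in their work, the bound does not cover tail indices $\nu<1+\alpha$.

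\appendix

\section*{Notation}

The constant $K$ may change from line to line. It depends only on the parameters listed in the result being proved, and never on $T$, $N$ or $s_\theta$. We write $F_\#\mu$ for the image of $\mu$ under $F$, and abbreviate $a=a(t)$, $\gamma=\gamma(t)$.

\section{Proof of Proposition~\ref{prop:tweedie}: Fractional Tweedie Formula}

The function $(x-am_t(x))\pi_t(x)=\int(x-ay)q_t(x\mid y)\pd(\mathrm dy)$ is continuous and integrable, by \eqref{eq:kernel}. Its Fourier transform is
\[
\E\bigl[\gamma Ze^{i\xi\cdot X_t}\bigr]
=\E\bigl[e^{ia\xi\cdot X_0}\bigr]\,(-i\nabla_\xi)e^{-\gamma^\alpha\|\xi\|^\alpha}
=i\alpha\gamma^\alpha\xi\|\xi\|^{\alpha-2}\,\E e^{i\xi\cdot X_t}
=-\alpha\gamma^\alpha\,\widehat{\pi_tS_t}(\xi).
\]
Hence $S_t(x)=(am_t(x)-x)/(\alpha\gamma^\alpha)$. Adding $x/\alpha$ and using $1-\gamma^\alpha=a^\alpha$ gives \eqref{eq:tweedie}. \qed

\section{Proof of Theorem~\ref{thm:main}: The Non-Asymptotic Bound}

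We use Proposition~\ref{prop:reg}, which is proved independently in Appendix~\ref{app:reg}.

\subsection{One Euler step}

\begin{lemma}[Local error]\label{lem:euler}
Let Assumption~\ref{ass:moment} hold. If $\delta>0$, $t-\delta\ge t_*$ and $|\lambda-\delta|\le\delta^2$, then
\[
W_p\bigl((\mathrm{id}+\lambda r_t)_\#\pi_t,\ \pi_{t-\delta}\bigr)\le K\delta^2 .
\]
\end{lemma}

\begin{proof}
We first derive the probability flow by conditioning a velocity, as in \citet{AV2023} and \citet{Liu2023}. By \eqref{eq:ag}, the path $X_t=aX_0+\gamma Z$ has the integrable velocity
\[
\dot X_t=-\frac a\alpha X_0+\frac{a^\alpha}{\alpha\gamma^\alpha}(X_t-aX_0)
=\frac{a^\alpha X_t-aX_0}{\alpha\gamma^\alpha}.
\]
So $\E[\dot X_t\mid X_t]=-r_t(X_t)$ by \eqref{eq:tweedie}, and
$\frac{\mathrm d}{\mathrm dt}\E f(X_t)=-\E[\nabla f(X_t)\cdot r_t(X_t)]$ for every $f\in C_c^\infty(\R^d)$. As $\pi$ and $r$ are $C^1$, this says that
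\begin{equation}\label{eq:cont}
\partial_t\pi_t=\operatorname{div}(\pi_tr_t)\qquad\text{on }(0,\infty)\times\R^d .
\end{equation}

By Proposition~\ref{prop:reg}, the ODE $\partial_s\Phi_s=r_{t-s}(\Phi_s)$ with $\Phi_0=\mathrm{id}$ defines $C^1$ diffeomorphisms of $\R^d$ for $0\le s\le\delta$. Their Jacobian determinants obey Liouville's formula $\partial_sJ_s=(\operatorname{div}r_{t-s})(\Phi_s)J_s$. Together with \eqref{eq:cont}, this gives $\partial_s[\pi_{t-s}(\Phi_s)J_s]=0$. By change of variables, $Y_s:=\Phi_s(X_t)$ has law $\pi_{t-s}$. In particular $\|Y_s\|_{L^p}\le\kappa$.

Now $\ddot Y_s=\bigl((\nabla r)r-\partial_tr\bigr)_{t-s}(Y_s)$, so \eqref{eq:reg} bounds both $\|\dot Y_s\|_{L^p}$ and $\|\ddot Y_s\|_{L^p}$ by $K$. The pair $(Y_0+\lambda\dot Y_0,\,Y_\delta)$ couples the two laws in the statement, and Taylor's formula yields
\[
\|Y_0+\lambda\dot Y_0-Y_\delta\|_{L^p}
\le|\lambda-\delta|\,\|\dot Y_0\|_{L^p}+\int_0^\delta(\delta-s)\|\ddot Y_s\|_{L^p}\dd s
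\le K\delta^2 .\qedhere
\]
\end{proof}

\subsection{The recursion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $w_k=W_p(\hat\pi_k,\pi_{t_k})$ and $F_k=\mathrm{id}+\lambda_kr_{t_k}$. The step-size condition gives $\delta_k\le1$ and $t_k-\delta_k\ge t_*$. So Lemmas~\ref{lem:split} and~\ref{lem:euler} apply, and $\lambda_k\le2(1+\eta)\Delta_k$. Lemma~\ref{lem:split}, the contraction in \eqref{eq:semigroup} and the triangle inequality give
\begin{align*}
e^{\eta\Delta_k/\alpha}\,w_{k+1}
&\le W_p\bigl(\mathrm{Law}(\bar X_k+\lambda_k\hat r_k),\ \pi_{t_k-\delta_k}\bigr)\\
&\le\lambda_k\|\hat r_k-r_{t_k}(\bar X_k)\|_{L^p}
+W_p(F_{k\#}\hat\pi_k,F_{k\#}\pi_{t_k})
+W_p(F_{k\#}\pi_{t_k},\pi_{t_k-\delta_k})\\
&\le K\Delta_k\,\err+\bigl(1+K\Delta_ke^{-t_k/\alpha}\bigr)w_k+K\Delta_k^2 .
\end{align*}
The last line uses, in order, Assumption~\ref{ass:score}, the Lipschitz bound in \eqref{eq:reg}, and Lemma~\ref{lem:euler}.

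For any decreasing function $g$ we have $\sum_k\Delta_kg(t_k)\le\int_{B_\varepsilon}^{B_T}g$. Therefore
\[
\prod_{k<N}\bigl(1+K\Delta_ke^{-t_k/\alpha}\bigr)\le e^{K\alpha},
\qquad
\sum_{k<N}\Delta_ke^{-\eta(t_k-B_\varepsilon)/\alpha}\le\min\Bigl\{\frac\alpha\eta,\,B_T-B_\varepsilon\Bigr\},
\]
and iterating the recursion gives
\[
w_N\le Ke^{-\eta(B_T-B_\varepsilon)/\alpha}\,w_0+K\min\{1,B_T-B_\varepsilon\}\,(\err+\Delta).
\]
By \eqref{eq:semigroup}, $w_0=W_p(\pi_\infty P_{B_T},\pd P_{B_T})\le\kappa e^{-B_T/\alpha}$. Finally, $1-a\le\gamma^\alpha\le\gamma\le t^{1/\alpha}$, so
\[
W_p(\pd,\pi_t)\le\|(1-a)X_0-\gamma Z\|_{L^p}\le\kappa t^{1/\alpha}.
\]
Take $t=B_\varepsilon$ and add $w_N$ to obtain \eqref{eq:main}.
\end{proof}

\section{Proof of Proposition~\ref{prop:reg}: Denoiser Regularity}\label{app:reg}

Let $u=(x-ay)/\gamma$ and $\ell(t,x,y)=\log\varphi(u)$, so that
\[
\pi_t(x)=\gamma^{-d}\int e^{\ell}\,\pd(\mathrm dy),
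\qquad
m_t(x)=\frac{\int ye^{\ell}\,\pd(\mathrm dy)}{\int e^{\ell}\,\pd(\mathrm dy)} .
\]
From \eqref{eq:ag} and $ay=x-\gamma u$ we get $\partial_tu=x/(\alpha\gamma)-u/(\alpha\gamma^\alpha)$. Hence, by \eqref{eq:kernel},
\[
\|\nabla_x\ell\|\le\frac\Lambda\gamma,
\qquad
|\partial_t\ell|\le\frac{\Lambda(1+\|x\|)}{\gamma^\alpha},
\qquad\text{uniformly in }y .
\]
Since $\varphi$ is bounded and $\E\|X_0\|<\infty$, dominated convergence shows that $\pi_t(x)$ and $m_t(x)$ are $C^1$ in $(t,x)$. If $D$ is $\partial_t$ or a directional derivative in $x$, the quotient rule gives
\[
Dm_t(x)=\E\bigl[(X_0-m_t(x))\,D\ell(t,x,X_0)\bigm|X_t=x\bigr].
\]
For $t\ge t_*$, Assumption~\ref{ass:moment} now yields
\[
\|m_t(x)\|\le M,
\qquad
\|\nabla m_t(x)\|_{\mathrm{op}}\le\frac{2\Lambda M}{\gamma},
\qquad
\|\partial_tm_t(x)\|\le\frac{2\Lambda M(1+\|x\|)}{\gamma^\alpha}.
\]
On $[t_*,\infty)$ we have $\gamma\ge\gamma(t_*)>0$. So the coefficients $a/(\alpha\gamma^\alpha)$ and $a^\alpha/(\alpha\gamma^\alpha)$ in \eqref{eq:tweedie}, and their time derivatives, are at most $Ke^{-t/\alpha}$ in absolute value. This proves \eqref{eq:reg}. \qed

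\section{Proof of Proposition~\ref{prop:tail}: Heavy-Tailed Targets}

Integrating the envelope gives $\mu_p:=\|X_0\|_{L^p}\le K$. By Markov's inequality, the ball $\{\|y\|\le2\mu_p\}$ has $\pd$-mass at least $1/2$. For $y$ in this ball and $t\ge t_*$, we have $1+\|x-ay\|/\gamma\le K(1+\|x\|)$, so $q_t(x\mid y)\ge\varphi(x)/K$ by \eqref{eq:kernel}. Therefore
\[
\pi_t(x)\ge\varphi(x)/K .
\]
On $\{\|y\|>R\}$, Assumption~\ref{ass:tail} and \eqref{eq:kernel} give $\|y\|\,\pd(\mathrm dy)\le K\varphi(y)\dd y$. Since $\pi_\infty P_t=\pi_\infty$,
\[
\int_{\|y\|>R}\|y\|\,q_t(x\mid y)\,\pd(\mathrm dy)
\le K\int q_t(x\mid y)\varphi(y)\dd y=K\varphi(x).
\]
Dividing by $\pi_t(x)$, we conclude that $\E[\|X_0\|\mid X_t=x]\le R+K$. \qed

\end{document}
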